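# Detecting Correlated Positives: The Approximation Threshold for Predetermined Nested Group Testing

Claude

*Autonomous unpublished manuscript*

Pooled testing goes back to Dorfman's proposal of 1943 [**5**], and most of its theory treats the samples as independent. Take a million people, each infected with probability .0001. If they are independent, Zimmerman's algorithm [**18**] builds the best predetermined nested procedure, which needs about 1914 tests on average. Suppose instead that they live in independent households of ten, each wholly infected or wholly healthy. Applying the same algorithm to the households, and then testing the members of positive households, needs only about 291.

Here the right grouping is obvious. But people share risks with their families, coworkers and classmates all at once, and a nested procedure must choose among these overlapping groups. Zimmerman's aim was to produce an optimum procedure or to show that this cannot be done. How close to the optimum can one get when the samples are dependent? Our assumptions are these:

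(i) There are $n$ samples, and every one must be classified.

(ii) Each is positive with the same probability $p=1-q$, where $0<p<1$. The joint distribution is known but otherwise arbitrary.

(iii) A pool tests positive exactly when it contains a positive sample.

(iv) Every test costs one unit.

(v) A test is omitted when its result follows logically from (iii) and earlier results.

(vi) A later pool that meets an earlier pool lies inside it.

DEFINITION 1. A valid procedure is a sequence of tests, fixed in advance and satisfying (vi), which is carried out with the omissions allowed by (v).

We show that, for small fixed $p$ and assuming $\mathrm P\ne\mathrm{NP}$, the best guarantee a polynomial-time algorithm can give is

$$(1+o(1))\,\ln\ln(1/p)$$

times the minimum expected number of tests, where $o(1)$ tends to zero with $p$. A greedy algorithm attains this factor. The degree of its running time depends on $p$.

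For Dorfman's two-stage procedures the answer is a constant. The factor 2.05 can be attained for every fixed $p$, while any factor below 2 is NP-hard to attain once $p$ is small enough. With $d$ stages, the same hardness holds for any factor below $d$.

## Some points of context

For independent samples, dynamic programming over these procedures begins with Procedure $R_3$ of Sobel and Groll [**17**]. Malinovsky [**12**] explains how Zimmerman's algorithm improves its computation. Assumption (vi) defines what that literature calls the *hierarchical* class; it uses "nested" for a larger one. Malinovsky, Haber and Albert [**13**] treat independent samples with unequal probabilities, kept in sorted order.

Pooling correlated samples is known to save tests [**2**, **11**]. Silva and Singh [**16**] show that choosing two-stage pools on a network is computationally hard, and give heuristics. General correlation has also been studied for nonadaptive testing [**9**] and for unrestricted adaptive testing [**14**]. The closest objective outside group testing is the cost of merging overlapping files, for which Ghosh et al. [**8**] prove NP-hardness of exact optimization and an $O(\log n)$ approximation. We know of no earlier matching bounds for the problem considered here.

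Several of our tools are borrowed. The greedy rule is the usual one for set cover [**4**], and Fibonacci trees are classical [**10**]. The set systems are a version of Feige's [**6**], and the use of their whole coverage curve follows Feige, Lovász and Tetali [**7**]. Lemma 3 is a random construction in the manner of Brown, Erdős and Sós [**3**]. The main new step combines the set systems with this construction to turn a covering problem into a population.

## Terminology and two small cases

Write $F(S)$ for the probability that the pool $S$ is positive. Then $F$ is increasing and subadditive, and $F(S)=p$ for a single sample.

**Two samples** Test the pair, then the first sample if the pair is positive, then the second if the first is positive. This costs $1+F(\{1,2\})+p$, so it beats separate testing when $F(\{1,2\})<q$. Under independence this is the familiar condition $q>(\sqrt5-1)/2$.

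**Three samples** Suppose three samples always have the same status. A test of all three followed by individual tests costs $1+3p$. Inserting a test of a pair raises this to $1+4p$, and the remaining choices cost $2+2p$ and $3$. For $p<2/3$ the best procedure therefore splits a pool into three parts. Zimmerman's theorem that binary splits suffice needs independence, and we must allow splits of every size.

## *n* samples

DEFINITION 2. A structure is an ordered forest whose leaves are the samples and whose other nodes have at least two children. A node stands for the pool of samples beneath it. Testing proceeds from top to bottom and from left to right. The cost of a structure is its expected number of tests. We write $T^*(S)$ for the least cost of a structure on $S$, and $T^*$ for the least cost on the whole population.

DEFINITION 3. A node $S$ with children $S_1,\dots,S_k$ has $k$ triggers: $k-1$ copies of $S$, and one copy of $S\setminus S_k$.

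Each of $S_1,\dots,S_{k-1}$ is tested exactly when $S$ is positive. The last child is tested exactly when one of the others is positive. Roots are always tested. This extends Zimmerman's formula for the value of a test:

THEOREM 1. *The cost of a structure is its number of roots plus the sum of $F$ over its triggers.* ∎

From now on,

$$\varphi=\frac{1+\sqrt5}{2},\qquad L=\log_\varphi(1/p).$$

Lemma 1 below shows that a Fibonacci structure, built with no regard to the dependence, costs at most $(L+4)T^*$. Using the dependence reduces this factor to about its logarithm.

## The greedy algorithm

DEFINITION 4. The greedy algorithm with size limit $M$ is as follows. While more than $M$ samples remain, choose a nonempty set $S$ of at most $M$ remaining samples that minimizes $T^*(S)/|S|$. Give $S$ its best structure and remove it. Finally, give the remaining samples their best structure.

For fixed $M$, exhaustive search carries this out with $O(n^{M+1})$ evaluations of $F$ and arithmetic operations. We assume that $F$ can be evaluated; approximate values suffice, as noted later.

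THEOREM 2. *For every joint distribution satisfying (ii), the greedy algorithm with $M=\lceil 2(L+4)/p\rceil$ produces a structure of cost at most $(\ln(L+4)+3)\,T^*$.*

## A matching lower bound

The lower bound needs only a simple kind of dependence, caused by independent sources of infection.

DEFINITION 5. A source population is given by a list of sources. Each has a positive rational weight and reaches a listed set of samples. The sources reaching any one sample have the same total weight $\lambda$. Independently, a source of weight $w$ is active with probability $1-q^{w/\lambda}$. A sample is positive when an active source reaches it.

If $w(S)$ is the total weight of the sources reaching $S$, then

$$F(S)=1-q^{w(S)/\lambda}.$$

In particular, (ii) holds.

THEOREM 3. *There are absolute constants $C$ and $p_0>0$ with the following property. Fix $p<p_0$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm finds, for every source population, a structure of cost at most $(\ln L-C\ln\ln L)\,T^*$. This holds even if the number of samples sharing a source with any given sample is bounded in terms of $p$ alone.*

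Since $\ln L=\ln\ln(1/p)+O(1)$, Theorems 2 and 3 give the threshold announced above, including its leading constant.

## Two theorems concerning stages

A laboratory often limits the number of rounds of testing.

DEFINITION 6. A $d$-stage procedure is a structure with at most $d$ levels in which all children of a positive node are tested simultaneously, so that the last child is never inferred. Its least possible cost is $T_d^*$.

THEOREM 4. *For each fixed $p$ there is an algorithm, using polynomially many evaluations of $F$ and arithmetic operations, which finds a two-stage procedure of cost at most $2.05\,T_2^*$.*

THEOREM 5. *Let $d\ge2$ and $\varepsilon>0$, and fix $p$ sufficiently small in terms of $d$ and $\varepsilon$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm finds, for every source population, a $d$-stage procedure of cost at most $(d-\varepsilon)\,T_d^*$.*

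## Further remarks

**Estimated probabilities** If the values of $F$ are known within a factor $1+\varepsilon$, the greedy guarantees worsen by at most $(1+\varepsilon)^2$. Both proofs have enough slack to absorb this for a small $\varepsilon$ depending only on $p$. Source populations can therefore be handled with ordinary finite arithmetic.

**What is not settled** The limit $M$ is far too large for practical use, so Theorems 2 and 4 locate a theoretical boundary. For two stages, the gap between 2 and 2.05 remains. For $d\ge3$ we prove only the lower bound, and it would be interesting to know whether a factor close to $d$ can be attained.

## Proofs

**A lemma on structures**

LEMMA 1.

*(a) $T^*\ge\max(1,np)$.*

*(b) Deleting samples from a structure, and suppressing empty nodes and nodes with one child, does not increase its cost.*

*(c) Any $K$ disjoint trees, each positive with probability at most $p'$, can be joined into a structure whose roots and new triggers cost at most $1+(L+3)Kp'$.*

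*(d) If sample $i$ of a tree lies in $D_i$ of its triggers, then $\sum_i\varphi^{-D_i}\le1$.*

*(e) Some structure with at most $M$ samples in each tree costs at most $T^*+2n/M$.*

Proof: (a) There is at least one root. Assign to each sample the highest node of which it is the last leaf. These nodes are distinct. Each is a root or a child other than the last, so it is tested whenever its sample is positive.

(b) A surviving node has no more triggers than before. Its new triggers are subsets of distinct old ones.

(c) Let $\Phi_0$ and $\Phi_1$ be single leaves, and let $\Phi_t$ have left subtree $\Phi_{t-2}$ and right subtree $\Phi_{t-1}$. By induction, $\Phi_t$ has at least $\varphi^{t-1}$ leaves, each lying in at most $t$ triggers. Take $t=\lceil L\rceil+1$, so that there are at least $1/p$ leaves. Place the given trees at the leaves of at most $1+Kp$ copies of $\Phi_t$, and delete unused leaves. By subadditivity the new triggers cost at most $(L+2)Kp'$. Finally, $p\le p'$.

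(d) At a node with $k$ children, the samples of the last child lie in $k-1$ triggers and the others lie in $k$. The quantity $(k-1)\varphi^{-k}+\varphi^{1-k}$ equals 1 for $k=2$ and decreases with $k$. Induction gives the claim.

(e) In an optimal structure, take a lowest node $S$ with more than $M$ samples. Some $k'$ of its children, but not all, together contain between $M/2$ and $M$ samples. Detach them as a new tree, placing a new root above them if $k'\ge2$.

The node $S$ loses $k'$ copies of itself from its triggers. These pay for the triggers of the new root, and all other triggers can only shrink. The cost therefore rises by at most 1. Repeat; there are at most $2n/M$ steps. ∎

**Proof of Theorem 2** When the algorithm chooses $S$, charge each of its samples the price $T^*(S)/|S|$. Put $T'=T^*+2n/M$. By Lemma 1(a),

$$np\le T'\le\Big(1+\frac1{L+4}\Big)T^*.$$

Suppose $r>M$ samples remain. Restrict the structure of Lemma 1(e) to them. By (b), one of its trees costs at most $T'/r$ per sample. By (c), any $\lceil1/p\rceil$ remaining samples can also be handled at a cost of at most $(L+4)p$ each.

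Number the samples in reverse order of removal. Sample $r$, unless it is in the final batch, pays at most $\min((L+4)p,\,T'/r)$. The charges thus total at most

$$\int_0^{n/(L+4)}(L+4)p\,dx+\int_{n/(L+4)}^n\frac{T'}x\,dx\le T'\big(1+\ln(L+4)\big).$$

The final batch costs at most $T^*$, by (b). Since $(1+\ln y)/y<1$ for $y=L+4$, the theorem follows. ∎

**Two lemmas for the lower bounds** We use the following consequence of the PCP theorem [**1**] and parallel repetition [**15**], in the regular form obtained in [**6**, Section 2].

A *label cover* instance has a bipartite graph with sides $U,V$, label sets $\Sigma,\Gamma$, and a map $\pi_{uv}:\Sigma\to\Gamma$ for each edge. A labeling of $U$ from $\Sigma$ and of $V$ from $\Gamma$ satisfies an edge if its map sends the label of $u$ to the label of $v$. For each fixed $\delta\in(0,1/2]$, it is NP-hard to distinguish these cases:

* YES: some labeling satisfies every edge.
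* NO: no labeling satisfies more than a fraction $\delta$ of the edges.

This holds with all vertices on the same side having equal degree, and with the degrees, $|\Sigma|$ and $|\Gamma|$ at most $\delta^{-O(1)}$.

Fix an integer $g\ge5$, and put $\delta=g^{-12}$ and $h=\lceil g^2e^{g+3}\rceil$. Constants implied by $O(\cdot)$ below are absolute.

LEMMA 2. *From such an instance one can construct, in polynomial time, a system of subsets of a set $X$, all of one size $\sigma$, with $\sigma\ge h$ and $\ln\sigma\le g^{O(1)}$. The sets have $\Delta\le g^{O(1)}$ colors, and sets of one color are disjoint. With $N=|X|/\sigma$:*

*(a) In the YES case, some $N$ of the sets partition $X$.*

*(b) In the NO case, for $0\le t\le g$, any family of at most $tN$ sets leaves at least a fraction $\exp(-t-2(t+1)/g)$ of $X$ uncovered.*

Proof: Add unused labels so that $|\Gamma|\ge g^2$. Let $X$ consist of all $(v,u_1,\dots,u_g,x)$, where $v\in V$, each $u_i$ is a neighbor of $v$, and $x$ maps $\Gamma$ to $\{1,\dots,g\}$. For $1\le i\le g$, $u\in U$ and $a\in\Sigma$, let

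$$A(i,u,a)=\{(v,u_1,\dots,u_g,x):\ u_i=u,\ x(\pi_{uv}(a))=i\},$$

with color $(i,a)$. By regularity each set has size $|X|/(g|U|)$, so $N=g|U|$. The claims about sizes and colors follow directly. If a labeling satisfies every edge and gives $u$ the label $a_u$, then the sets $A(i,u,a_u)$ partition $X$. This proves (a).

For (b), let $\Lambda_i(u)$ be the set of $a$ for which $A(i,u,a)$ is in the family. Choose $(v,u_1,\dots,u_g)$ uniformly, and put $\tau=\sum_i|\Lambda_i(u_i)|$. Then $\mathbb E\tau\le tg\le g^2$, so $\Pr(\tau>g^4)\le g^{-2}$.

For $i<j$, let $E_{ij}$ be the event that $\tau\le g^4$ and that a member of $\Lambda_i(u_i)$ and a member of $\Lambda_j(u_j)$ have the same image in $\Gamma$. Label each $u$ by a random member of $\Lambda_i(u)$. For each $v$, choose a random neighbor $u'$ and label $v$ by the image of a random member of $\Lambda_j(u')$. Empty lists give arbitrary labels. On average this satisfies at least a fraction $g^{-8}\Pr(E_{ij})$ of the edges. Hence $\Pr(E_{ij})\le g^{-4}$.

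So with probability at least $1-2g^{-2}$, we have $\tau\le g^4$ and no $E_{ij}$ occurs. For such a tuple, being uncovered forbids one value in each of at most $\tau$ coordinates of $x$. A fraction at least $(1-1/g)^\tau\ge e^{-\tau/(g-1)}$ of the maps $x$ qualify. By Jensen's inequality the uncovered fraction of $X$ is at least

$$(1-2g^{-2})\exp\Big(-\frac{tg}{(1-2g^{-2})(g-1)}\Big)\ge e^{-2/g}\,e^{-t(1+2/g)}.\qquad∎$$

LEMMA 3. *Given positive integers $\Delta\ge2$, $m$ and $Q$, for every sufficiently large $B$ there is a set of words $\Omega\subseteq\{1,\dots,B\}^\Delta$ with $|\Omega|\ge QB^{\Delta-1}$ and the following property. In any $W\subseteq\Omega$ with $|W|\le m$, each word $\omega$ can be assigned a position $c(\omega)$ so that the pairs $(c(\omega),\omega_{c(\omega)})$ are distinct.*

Proof: Keep each word independently with probability $2Q/B$. The size condition holds with probability tending to 1.

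For $j\le m$, at most $(\Delta B)^{j-1}m^{\Delta j}$ sets of $j$ words use fewer than $j$ distinct (position, value) pairs. Each is kept with probability $(2Q/B)^j$. So with probability tending to 1 none is kept, and Hall's marriage theorem gives the assignments. ∎

**The population** We make many copies of $X$, one for each word, and expose every sample to sources of every color. Since $\Omega$ is large, a pool can make all colors but one nearly free. Lemma 3 ensures that a pool of moderate size must still pay for one color in each copy.

Assume $p\le1/g$, and put

$$\lambda=\Delta h,\qquad \ell=g\lambda,\qquad m=\Big\lfloor\frac1{gp}\Big\rfloor .$$

Take $\Omega$ from Lemma 3 with $Q=g\ell$ and $B\ge1/p$, identifying positions with colors. The samples are the pairs $(y,\omega)\in X\times\Omega$, so $n=|X||\Omega|\ge1/p$. For each color $c$ and each $b\in\{1,\dots,B\}$, there are two kinds of sources:

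* For every set $A$ of color $c$ and every $h$-element subset $H$ of $A$, a source of weight $\sigma/\binom\sigma h$ reaches all $(y,\omega)$ with $y\in H$ and $\omega_c=b$.
* For every $y$ lying in no set of color $c$, a source of weight $h$ reaches all $(y,\omega)$ with $\omega_c=b$.

Each sample receives weight $h$ from each color, and so $\lambda$ in all. For fixed $g$ and $p$, the set $\Omega$ has bounded size and can be found by exhaustive search. The construction thus takes deterministic polynomial time. Each sample shares a source with at most $\Delta\sigma|\Omega|$ others.

Define

$$\rho=\Big(1+\frac1g\Big)\frac{\ln(1/q)}\lambda,\qquad \beta=\Big(1-\frac1g\Big)^2\frac p\lambda,\qquad \psi(j)=\min\Big(\sigma,\frac{jh}g\Big).$$

Both $\rho$ and $\beta$ equal $(1+O(1/g))\,p/\lambda$.

LEMMA 4. *In the YES case the samples can be partitioned into at most $(1+1/g)\,n/(\sigma\ell)$ clusters. Each has at most $\sigma\ell$ samples and is positive with probability at most $\rho\sigma\ell$.*

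Proof: Take the partition of $X$ in Lemma 2(a), and let $A$ be one of its sets, of color $c$. Group the words that agree outside position $c$, and cut each group into as few blocks of at most $\ell$ words as possible. The number of blocks is at most

$$|\Omega|/\ell+B^{\Delta-1}\le(1+1/g)\,|\Omega|/\ell.$$

The clusters are the products $A\times W$, with $W$ a block.

Sources of color $c$ reaching $A\times W$ have total weight at most $\sigma\ell$. In every other position the words of $W$ agree, so each other color contributes at most $\sigma h$. Hence $w(A\times W)\le\sigma\ell+\sigma\lambda=(1+1/g)\sigma\ell$. Now use $F(S)\le w(S)\ln(1/q)/\lambda$. ∎

Call $Y\times\{\omega\}$ a *piece* if $Y$ is a single element or a nonempty subset of a set of the system. A piece $P$ is *large* if $\psi(|P|)=\sigma$, and *small* otherwise. A large piece has at least $g\sigma/h>1$ elements, so its $Y$ lies in a set of the system.

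LEMMA 5. *Every pool $S$ of at most $m$ samples can be partitioned into pieces $P$ so that, for every $S'\subseteq S$,*

$$F(S')\ge\beta\sum_P\psi(|S'\cap P|).\tag{1}$$

*Every pool of more than $m$ samples is positive with probability at least $\beta m$.*

Proof: Apply Lemma 3 to the words occurring in $S$. Divide the samples of $S$ with word $\omega$ according to the sets of color $c(\omega)$, leaving as single elements those in no such set. Assign to each piece the sources that reach it and have color $c(\omega)$ and value $\omega_{c(\omega)}$. No source is assigned to two pieces.

If a piece comes from a set $A$, any $j$ of its samples are reached by assigned sources of total weight at least

$$\sigma\big(1-(1-h/\sigma)^j\big)\ge\sigma\big(1-e^{-jh/\sigma}\big)\ge(1-e^{-g})\,\psi(j).$$

The last step uses the concavity of $1-e^{-x}$ on $[0,g]$. Any other piece has assigned weight $h\ge\psi(1)$. Therefore $w(S')\ge(1-1/g)\sum_P\psi(|S'\cap P|)$.

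Put $x=p\,w(S')/\lambda$. Then $x\le pm\le1/g$, so $F(S')\ge1-e^{-x}\ge(1-1/g)x$. This proves (1). For the last claim, apply (1) to $m$ of the samples, noting that $\psi(j)\ge j$ for $j\le\sigma$. ∎

**Proof of Theorem 3** Put $g=\lfloor\ln L-C_1\ln\ln L\rfloor$. Since $g\lambda\log_2(2\sigma\ell)\le e^gg^{O(1)}$, a large absolute constant $C_1$ ensures, for all small $p$, that

$$g\lambda\log_2(2\sigma\ell)\le L.\tag{2}$$

Write $Z=npL/\lambda$.

*The YES case.* Give each cluster of Lemma 4 a balanced binary tree. A sample lies in at most $2\log_2(2\sigma\ell)$ triggers of that tree, so by (2) these triggers cost at most $2Z/g$ in all. Join the clusters by Lemma 1(c). Since $1\le np\le Z/g$, we obtain

$$T^*\le\frac{2Z}g+1+(L+3)\Big(1+\frac1g\Big)n\rho=(1+O(1/g))\,Z.\tag{3}$$

*The NO case.* First consider disjoint pieces in one copy $X\times\{\omega\}$ which miss $z$ of its samples. We claim that

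$$\sum_P\psi(|P|)\ge g|X|-hz/g.$$

This is clear if more than $gN$ pieces are large. Otherwise Lemma 2(b) puts at least $e^{-g-3}|X|-z$ samples in small pieces. Each contributes $h/g\ge ge^{g+3}$, which proves the claim.

Summing over the words and using (1), we see that any disjoint pools of size at most $m$ which miss at most $gn/h$ samples satisfy

$$\sum_SF(S)\ge\beta(g-1)n.\tag{4}$$

We now find almost $L$ such families among the triggers of any structure of cost $T\le g\beta nL$. Consider its maximal subtrees with at most $m$ samples, and let $R$ be their number. Each is a whole tree or hangs from a node with more than $m$ samples. Such a node with $k$ children has $k-1\ge k/2$ triggers equal to itself, each costing at least $\beta m$. A root costs $1\ge\beta m$. Thus

$$R\le\frac{2T}{\beta m}\le\frac{2gLn}m.$$

Let $t=\lfloor\log_\varphi(m/(2hL))\rfloor$. Since $g,h\le L$, we have $t=L-O(\ln L)$. By Lemma 1(d), at most $R\varphi^t\le gn/h$ samples lie in fewer than $t$ triggers of these subtrees.

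Any two of these triggers are nested or disjoint. List them by decreasing size, and put a trigger in layer $j$ if exactly $j-1$ earlier triggers contain it. Layer $j$ consists of disjoint pools and covers every sample lying in at least $j$ of the triggers. So (4) applies to each of the first $t$ layers, giving $T\ge t\beta(g-1)n$.

The same inequality holds for structures of cost above $g\beta nL$, because $t\le L$. Therefore

$$T^*\ge t\beta(g-1)n=(g-O(1))\,Z.\tag{5}$$

The ratio between the bounds (5) and (3) is $g-O(1)$. By Theorem 1, the cost of a given structure can be computed to any fixed relative accuracy in polynomial time. An algorithm with factor $\ln L-(C_1+1)\ln\ln L$ would thus distinguish the two cases when $p$ is small. ∎

**Proof of Theorem 4** In a two-stage procedure a first-stage pool $S$ costs $1+|S|F(S)$, or 1 if it is a single sample. Hence $T_2^*\ge np$. Run the greedy algorithm with two-stage costs and $M=\lceil10^4/p\rceil$, charging prices as before. No price exceeds 1, and the final batch costs at most $M$.

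For comparison, take an optimal procedure. Cut its pools into as few parts of size at most $M$ as possible, and round each probability up to a multiple of $1/M$. The resulting cost is at most $T_2^*+2n/M\le1.0002\,T_2^*$. Samples that stand alone in it are charged no more than their cost there. Sort the other pools into at most $M^2$ classes by size $s$ and rounded probability $f$.

Consider a class of $K$ pools. For $0<\eta\le1$, let $j=j(\eta)$ be the least positive integer with $\eta>1/(j(j+1))$. Then $j\eta\le1$.

Suppose that $\eta>1/K$, so that $j\le K$, and that at least $\eta Ks$ samples of the class remain. The $j$ fullest pools of the class contain at least $\lceil j\eta s\rceil$ remaining samples, and $\lceil j\eta s\rceil\le M$. Pooling that many shows that the current price is at most

$$\frac1{j\eta s}+jf.$$

Number the samples of the class in reverse order of removal. For a charged sample $r>s$, this bound holds whenever $r-1<\eta Ks\le r$. The class is therefore charged at most

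$$s+K\int_0^1\frac{d\eta}{\eta\,j(\eta)}+Ksf\int_0^1j(\eta)\,d\eta .$$

The second integral is $\frac12+\sum_{j\ge2}\big(\frac1{j-1}-\frac1{j+1}\big)=2$. The first is

$$\ln2+\sum_{j\ge2}\frac1j\ln\frac{j+1}{j-1}=\ln2+2\sum_{i\ge1}\frac{\zeta(2i)-1}{2i-1}<2.047 .$$

So the class pays at most $M+2.047\,K(1+sf)$, and the whole procedure costs at most $2.048\,T_2^*+M^3+M$. This is at most $2.05\,T_2^*$ once $n$ exceeds a bound depending only on $p$. Below that bound, use exhaustive search. ∎

**Proof of Theorem 5** Use the same population, first taking $g$ large and then taking $p$ small. Write $Z=dn(p/\lambda)^{1-1/d}$. For fixed $g$, both $d$ and $dnp$ are $o(Z)$ as $p\to0$.

*The YES case.* Let $J$ be the least multiple of $\sigma\ell$ that is at least $\rho^{-1/d}$, and put $n'=(1+1/g)n$. List the clusters of Lemma 4. For $i<d$, let the pools of stage $i$ be runs of $J^{d-i}/(\sigma\ell)$ consecutive clusters. Stage $d$ tests individuals, and any repeated test is dropped.

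Stage $i$ has at most $1+n'/J^{d-i}$ pools. For $i\ge2$, each is tested with probability at most $\min(1,\rho J^{d-i+1})$. Hence, for small $p$,

$$T_d^*\le d+n'J^{1-d}+(d-1)n'\rho J\le(1+O(1/g))\,Z.\tag{6}$$

*The NO case.* Take any $d$-stage procedure, of cost $T$. Retest positive individuals as needed so that every branch has exactly $d$ levels. This adds at most $dnp$ to the cost.

Partition each maximal node $S$ with at most $m$ samples into pieces, by Lemma 5. For $S'\subseteq S$ and $r\ge1$, put

$$\Psi_r(S')=\sum_P\big(\beta\psi(j_P)\big)^{1-1/r}j_P^{1/r},\qquad j_P=|S'\cap P|,$$

summing over the pieces that meet $S'$. This is subadditive in $S'$, because $\psi(j)/j$ is nonincreasing.

Suppose a node $S'\subseteq S$ at stage $d-r+1$ is tested with probability $\alpha$. We claim that it and its descendants cost at least $r\alpha^{1/r}\Psi_r(S')$. For $r=1$ this is an equality. For $r>1$, induction and subadditivity give a cost of at least

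$$\begin{aligned}\alpha+(r-1)F(S')^{1/(r-1)}\Psi_{r-1}(S')&\ge r\alpha^{1/r}F(S')^{1/r}\Psi_{r-1}(S')^{1-1/r}\\&\ge r\alpha^{1/r}\Psi_r(S').\end{aligned}$$

The first step is the inequality of arithmetic and geometric means. The second follows from (1) and Hölder's inequality.

If $S$ is a root, its cost is thus at least $d\Psi_d(S)$. If not, then $\alpha\ge\beta m$ and $r\le d-1$, so its cost is at least $\beta m\cdot\beta^{1-1/(d-1)}|S|$. For fixed $g$, the product $\beta m$ stays bounded away from zero as $p\to0$. So for small $p$ this cost exceeds $d(\beta h)^{1-1/d}|S|\ge d\Psi_d(S)$. Summing over $S$,

$$T+dnp\ge d\beta^{1-1/d}\sum_P\psi(|P|)^{1-1/d}|P|^{1/d},\tag{7}$$

where the pieces partition the population.

It remains to show that each copy of $X$ contributes at least $(d-o(1))|X|$ to this sum as $g\to\infty$. A sample in a small piece contributes at least $\sqrt{h/g}$. We may therefore assume that small pieces hold at most $|X|/g$ samples of the copy. A large piece contributes $\sigma x_P^{1/d}$, where $x_P=|P|/\sigma$.

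Fix $s>0$, and let $tN$ be the number of large pieces with $x_P>s$. These leave at least a fraction $e^{-t}-2/g$ of $X$ uncovered. For $t\le g$ this follows from Lemma 2(b) and $(t+1)e^{-t}\le1$; for $t>g$ it is trivial. Hence

$$\frac1N\sum_{P\text{ large}}\min(x_P,s)\ge st+e^{-t}-\frac3g\ge\gamma(s)-\frac3g,$$

where $\gamma(s)=\int_0^\infty\min(e^{-u},s)\,du$.

With $a=1/d$ we have $x^a=a(1-a)\int_0^\infty\min(x,s)\,s^{a-2}\,ds$. It follows that

$$\frac1N\sum_{P\text{ large}}x_P^{\,a}\ge a(1-a)\int_0^\infty\max\Big(0,\gamma(s)-\frac3g\Big)s^{a-2}\,ds.$$

By monotone convergence, the right side tends to $\int_0^\infty e^{-au}\,du=d$ as $g\to\infty$.

So (7) gives $T_d^*\ge(d-\varepsilon/2)Z$ for large $g$ and small $p$. Together with (6), this shows that an algorithm with factor $d-\varepsilon$ would distinguish the two cases. ∎

**Summary** For independent samples with a common probability $p$, the best predetermined nested procedure can be computed exactly. We have allowed arbitrary dependence. For fixed $p$, a greedy algorithm comes within a factor $\ln\ln(1/p)+O(1)$ of the optimum as $p\to0$, in polynomial time whose degree depends on $p$. Unless $\mathrm P=\mathrm{NP}$, the leading term cannot be improved. For two stages the factor 2.05 is attainable, and for $d$ stages every factor below $d$ is NP-hard to attain at sufficiently small $p$.

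## References

1. S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy, Proof verification and the hardness of approximation problems, *J. ACM* 45 (1998) 501–555.
2. P. Bertolotti, A. Jadbabaie, Network group testing, arXiv:2012.02847.
3. W. G. Brown, P. Erdős, V. T. Sós, Some extremal problems on $r$-graphs, in *New Directions in the Theory of Graphs*, Academic Press, 1973, 53–63.
4. V. Chvátal, A greedy heuristic for the set-covering problem, *Math. Oper. Res.* 4 (1979) 233–235.
5. R. Dorfman, The detection of defective members of large populations, *Ann. Math. Statist.* 14 (1943) 436–440.
6. U. Feige, A threshold of $\ln n$ for approximating set cover, *J. ACM* 45 (1998) 634–652.
7. U. Feige, L. Lovász, P. Tetali, Approximating min sum set cover, *Algorithmica* 40 (2004) 219–234.
8. M. Ghosh, I. Gupta, S. Gupta, N. Kumar, Fast compaction algorithms for NoSQL databases, *Proc. ICDCS* (2015) 452–461.
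9. M. Gonen, M. Langberg, A. Sprintson, Group testing on general set-systems, arXiv:2202.04988.
10. Y. Horibe, Notes on Fibonacci trees and their optimality, *Fibonacci Quart.* 21 (1983) 118–128.
11. Y.-J. Lin et al., Positively correlated samples save pooled testing costs, arXiv:2011.09794.
12. Y. Malinovsky, Follow up on Detecting Deficiencies: An Optimal Group Testing Algorithm, arXiv:1802.09992.
13. Y. Malinovsky, G. Haber, P. S. Albert, An optimal design for hierarchical generalized group testing, arXiv:1808.03201.
14. H. Nikpey, S. Sarkar, S. Saeedi Bidokhti, Group testing with general correlation using hypergraphs, arXiv:2412.17751.
15. R. Raz, A parallel repetition theorem, *SIAM J. Comput.* 27 (1998) 763–803.
16. A. Silva, A. Singh, Group testing on a network, *Proc. AAAI* 35 (2021).
17. M. Sobel, P. A. Groll, Group testing to eliminate efficiently all defectives in a binomial sample, *Bell System Tech. J.* 38 (1959) 1179–1252.
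18. S. Zimmerman, Detecting deficiencies: an optimal group testing algorithm, *Math. Mag.* 90 (2017) 167–178; arXiv:1403.6453.
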